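\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{restr}[thm]{Restriction}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mem}{\mathrel{\varepsilon}}
\newcommand{\nmem}{\not\mem}
\newcommand{\card}{\mathsf{card}}
\newcommand{\unsat}{\mathsf{unsat}}
\newcommand{\rn}[1]{\textsc{#1}}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\Leaves}{Leaves}

\begin{document}

\title[Finite sets and cardinality in SMT]
{Finite sets and cardinality constraints in SMT:\\
a repair and a short correctness proof}
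\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Satisfiability modulo theories, Finite sets, Decision procedures}

\begin{abstract}
We revisit the calculus of Bansal, Barrett, Reynolds and Tinelli for flat
constraints over finite sets with cardinality. Their main theorem states that it
is terminating and sound under every strategy, and complete under every fair
one. We give a short, self-contained proof of all three claims after repairing
one graph operation, which must replace the outgoing edges of a variable instead
of adding to them. Some repair is necessary: with the published operation,
soundness and completeness both fail for certain rule orders. Ours has no effect
on derivations that satisfy an invariant asserted in the original article. For
the unrepaired calculus, the proof therefore gives soundness and completeness on
those derivations. It also gives termination on all derivations.
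\end{abstract}

\maketitle

\section{Introduction}

Verification tools often ask satisfiability modulo theories (SMT) solvers about
finite sets and their sizes. Such questions can be reduced to arithmetic by
counting the elements of every Venn region, but there are exponentially many
regions. Bansal, Barrett, Reynolds and Tinelli~\cite{BBRT18} designed a calculus,
implemented in \textsc{cvc4}, that handles membership with tableau rules and
creates regions on demand, as the leaves of a graph.

Their correctness proof is long. Termination is checked rule by rule against a
lexicographic measure with nine components. Completeness uses six properties of
the graph, followed by a verification of each form of constraint, with subcases
according to which of its variables are in the graph.

In this paper, we give a shorter proof, built on three observations.
\begin{itemize}
\item Once input terms stop entering the graph, each equality can enlarge it at
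most once. After that there are only finitely many constraints to derive, so
termination needs no measure.
\item One semantic invariant suffices: the leaves below a vertex partition it.
That sets of leaves commute with the set operations is needed only in a saturated
state. There it follows from the invariant, because each remaining leaf has a
witness element.
\item If terms outside the graph are given the empty set of leaves, one formula
describes the value of every input term in the final model. One counting identity
then covers cardinalities, singletons and the empty set.
\end{itemize}

The theorem of~\cite{BBRT18} is false as printed. The article asserts that a set
variable acquires outgoing edges only once, but the rules do not enforce this.
When it fails, a satisfiable input can be refuted, and an unsatisfiable one can
escape refutation (Section~\ref{sec:counter}). We let the new edges replace the
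old ones, which changes nothing when the assertion holds. With this repair we
prove the full statement, for the flat inputs of~\cite{BBRT18} and with no
restriction on the order of the rules (Theorem~\ref{thm:main}).
Corollary~\ref{cor:published} states what follows for the unrepaired calculus.

\subsection{Related work}

Zarba~\cite{Zar02} showed that the theory is decidable. Procedures for the
closely related combination of Boolean algebra with Presburger arithmetic were
given by Kuncak and Rinard~\cite{KR07} and by Suter et al.~\cite{SSK11}. These
also count Venn regions, but their correctness does not imply that of the
incremental graph calculus.

That calculus first appeared in~\cite{BRBT16} and is developed in Bansal's
thesis~\cite{Ban16} and in~\cite{BBRT18}. We know of no correctness proof outside
this line of work. We keep its model construction, which first satisfies the
membership constraints and then pads the leaves with fresh elements. Our
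Lemmas~\ref{lem:member}--\ref{lem:boolean} correspond to Propositions~4.5 and~4.6
of~\cite{BBRT18}, and are proved here from scratch. Our contribution consists of
the three simplifications above, the repair and the counterexamples.

The membership rules descend from the tableau calculus of Cantone and
Zarba~\cite{CZ00}, and Lemma~\ref{lem:member} is the usual Hintikka argument for
such calculi. Stevens~\cite{Ste22} verified that calculus in Isabelle/HOL and
proved termination by bounding the formulas on a branch, as we do once the graph
is fixed. Mohamed et al.~\cite{MFR25} prove the correctness of a calculus with
products and restricted comprehensions. Neither of these two works treats
cardinality.

\subsection{Formal Preliminaries}

Our setting is many-sorted first-order logic, with $\approx$ as the equality
symbol. The value of a term $s$ in an interpretation $I$ is $s^I$. A finite set
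$P$ of set terms \emph{partitions} $s$ in $I$ if $s^I=\bigcup_{t\in P}t^I$ and
distinct terms of $P$ have disjoint values. Empty blocks are allowed. Replacing
blocks of a partition by partitions of those blocks gives another partition. The
only outside result we use is K\"onig's lemma: an infinite, finitely branching
rooted tree has an infinite branch.

\section{A Theory of Finite Sets with Cardinality}

There are three sorts. Element variables $x,y$ range over a countably infinite
domain, set variables $S,T,U$ over its finite subsets, and cardinality variables
over $\mathbb{N}$. Set terms $r,s,t,u,v$ are built from set variables,
$\emptyset$ and singletons $\{x\}$ by union $\sqcup$, intersection $\sqcap$ and
difference $\setminus$. A term headed by one of these three operators is
\emph{compound}, and its arguments are its \emph{operands}. The membership
predicate is $\mem$ and the cardinality function is $\card$. Each set term $s$
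has its own cardinality variable $c_s$.

\begin{restr}\label{restr}
An \emph{input} is a finite set $\cC$ of element constraints $x\approx y$ and
$x\not\approx y$, linear arithmetic constraints on cardinality variables, and set
constraints of the forms
\begin{gather*}
S\approx T,\quad S\not\approx T,\quad S\approx\emptyset,\quad S\approx\{x\},\quad
x\mem S,\quad x\nmem S,\\
S\approx T\sqcup U,\quad S\approx T\sqcap U,\quad S\approx T\setminus U,\quad
c_S\approx\card(S).
\end{gather*}
No set variable is an operand of two different compound terms of $\cC$. The names
$c_s$ are reserved: $c_s$ occurs in $\cC$ only if $c_s\approx\card(s)$ does.
\end{restr}

This is Restriction~3.1 of~\cite{BBRT18}, with the naming convention made
explicit. Any conjunction of literals can be put in this form by naming subterms
and copying variables. By a \emph{set equality} we always mean an equality
between two set terms.

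\section{A Calculus for the Theory}\label{sec:calculus}

This section restates the calculus of~\cite{BBRT18}, with the repair identified
in Remark~\ref{rem:repair}. A \emph{state} is $\unsat$ or a tuple
$\langle\cS,\cM,\cA,\cG\rangle$ of set constraints, element constraints,
arithmetic constraints and a directed graph whose vertices are set terms. The
initial state consists of the constraints of $\cC$ and the empty graph. A set
term is \emph{relevant} if it is a vertex or occurs in $\cS$.

Let $\sim$ be the equivalence relation on element variables and set terms
generated by the equalities of $\cM$ and the set equalities of $\cS$. The closure
$\cM^*$ consists of all $x\approx y$ with $x\sim y$, and all disequalities
obtained from those of $\cM$ by replacing the arguments with equivalent ones. The
closure $\cS^*$ consists of $\cS$ and all literals obtained in the same way from
its $\mem$- and $\nmem$-literals.

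A rule has one conclusion, or two separated by $\parallel$. The constraints in a
conclusion are added to the appropriate component, except for those already in
$\cS^*$ or $\cM^*$. A rule \emph{applies} if its premises hold and each of its
conclusions changes the state. (For branching rules, this is the reading used in
the termination proof of~\cite{BBRT18}.)

\subsection{Set reasoning rules}

These rules are listed in Figure~\ref{fig:rules}.

\begin{figure}[ht]
\small
\begin{tabular}{lrcl}
\rn{Union Down I} & $x\nmem s\sqcup t$ &$\Rightarrow$& $x\nmem s,\ x\nmem t$\\
\rn{Union Down II} & $x\mem s\sqcup t,\ x\nmem u$ &$\Rightarrow$& $x\mem v$\\
\rn{Union Up I} & $x\nmem s,\ x\nmem t$ &$\Rightarrow$& $x\nmem s\sqcup t$\\
\rn{Union Up II} & $x\mem u$ &$\Rightarrow$& $x\mem s\sqcup t$\\
\rn{Union Split} & $x\mem s\sqcup t$ &$\Rightarrow$& $x\mem s\ \parallel\ x\mem t$\\[1ex]
\rn{Inter Down I} & $x\mem s\sqcap t$ &$\Rightarrow$& $x\mem s,\ x\mem t$\\
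\rn{Inter Down II} & $x\nmem s\sqcap t,\ x\mem u$ &$\Rightarrow$& $x\nmem v$\\
\rn{Inter Up I} & $x\mem s,\ x\mem t$ &$\Rightarrow$& $x\mem s\sqcap t$\\
\rn{Inter Up II} & $x\nmem u$ &$\Rightarrow$& $x\nmem s\sqcap t$\\
\rn{Inter Split} & $x\mem u$ &$\Rightarrow$& $x\mem v\ \parallel\ x\nmem v$\\[1ex]
\rn{Diff Down 1} & $x\mem s\setminus t$ &$\Rightarrow$& $x\mem s,\ x\nmem t$\\
\rn{Diff Down 2} & $x\nmem s\setminus t,\ x\mem s$ &$\Rightarrow$& $x\mem t$\\
\rn{Diff Down 3} & $x\nmem s\setminus t,\ x\nmem t$ &$\Rightarrow$& $x\nmem s$\\
\rn{Diff Up 1} & $x\mem s,\ x\nmem t$ &$\Rightarrow$& $x\mem s\setminus t$\\
\rn{Diff Up 2} & $x\nmem s$ &$\Rightarrow$& $x\nmem s\setminus t$\\
\rn{Diff Up 3} & $x\mem t$ &$\Rightarrow$& $x\nmem s\setminus t$\\
\rn{Diff Split} & $x\mem s$ &$\Rightarrow$& $x\mem t\ \parallel\ x\nmem t$\\[1ex]
\rn{Singleton} & &$\Rightarrow$& $y\mem\{y\}$\\
\rn{Single Member} & $x\mem\{y\}$ &$\Rightarrow$& $x\approx y$\\
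\rn{Single Non-member} & $x\nmem\{y\}$ &$\Rightarrow$& $x\not\approx y$\\[1ex]
\rn{Set Disequality} & $s\not\approx t$, unwitnessed &$\Rightarrow$&
  $y\mem s,\ y\nmem t\ \parallel\ y\nmem s,\ y\mem t$\\
\rn{Eq Unsat} & $x\not\approx x$ &$\Rightarrow$& $\unsat$\\
\rn{Set Unsat} & $x\mem s,\ x\nmem s$ &$\Rightarrow$& $\unsat$\\
\rn{Empty Unsat} & $x\mem\emptyset$ &$\Rightarrow$& $\unsat$
\end{tabular}
\caption{Set reasoning rules. Premises must belong to $\cS^*\cup\cM^*$, and
$\{u,v\}=\{s,t\}$. The first four groups require $s\sqcup t$, $s\sqcap t$,
$s\setminus t$ and $\{y\}$, respectively, to be relevant.}
\label{fig:rules}
\end{figure}

In \rn{Set Disequality} the variable $y$ is fresh. The disequality
$s\not\approx t$ is \emph{witnessed} if, for some $x$, the closure $\cS^*$
contains both $x\mem s$ and $x\nmem t$, or both $x\nmem s$ and $x\mem t$.

\subsection{Cardinality of sets}

A \emph{leaf} is a vertex without children. A leaf $t$ is \emph{live} if
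$t\approx\emptyset\notin\cS$. For a vertex $v$, let $\Leaves(v)$ be the set of
leaves reachable from $v$ in zero or more steps, and let $\cL(v)$ be the set of
live ones among them. We put $\cL(s)=\emptyset$ if $s$ is not a vertex.

The operation $\add(r)$ makes $r$ a vertex. If $r$ is compound with operands $T$
and $U$, it also makes vertices of $T$, $U$ and the three \emph{regions}
$T\setminus U$, $T\sqcap U$, $U\setminus T$. It then sets the children of $T$ to
be exactly $T\setminus U$ and $T\sqcap U$, and those of $U$ to be exactly
$T\sqcap U$ and $U\setminus T$. If $r$ is $T\sqcup U$, the three regions become
the children of $r$.

\begin{rem}[The repair]\label{rem:repair}
In~\cite{BBRT18}, the variables $T$ and $U$ also keep any children they had
before. We call that version the \emph{published} $\add$. Unless stated
otherwise, we use the version above.
\end{rem}

Each \rn{Introduce} rule performs $\add(r)$ for a term $r$ that is not yet a
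vertex, under the following conditions.
\begin{itemize}
\item \rn{Eq Right}, \rn{Eq Left}: $r$ is one side of an equality
$S\approx t\in\cS$ whose other side is a vertex.
\item \rn{Union}, \rn{Inter}, \rn{Diff}: some $S\approx r$ is in $\cS$ and,
respectively, $r=T\sqcup U$ with $T$ or $U$ a vertex, $r=T\sqcap U$ with $T$ and
$U$ vertices, or $r=T\setminus U$ with $T$ a vertex.
\item \rn{Card}, \rn{Singleton}, \rn{Empty Set}: respectively,
$c_r\approx\card(r)\in\cS$, $r$ is a singleton occurring in $\cS$, or
$r=\emptyset$.
\end{itemize}
The next two rules concern an equality $s\approx t\in\cS$ between vertices. Write
$L_1=\cL(s)\setminus\cL(t)$ and $L_2=\cL(t)\setminus\cL(s)$.
\begin{itemize}
\item \rn{Merge Equality I}: if $\emptyset$ is a vertex and exactly one of
$L_1,L_2$ is empty, add $l\approx\emptyset$ for all $l\in L_1\cup L_2$.
\item \rn{Merge Equality II}: if neither is empty, then for all $l_1\in L_1$ and
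$l_2\in L_2$ insert the vertex $l_1\sqcap l_2$ as a child of both $l_1$ and $l_2$.
We call such a step a \emph{merge}.
\end{itemize}
The graph induces a set $\hat\cG$ of arithmetic constraints. For each vertex $v$
it contains $c_v\ge0$ and $c_v\approx\sum_{t\in\cL(v)}c_t$, together with
$c_v\approx1$ if $v$ is a singleton and $c_v\approx0$ if $v$ is $\emptyset$.
\begin{itemize}
\item \rn{Arithmetic Contradiction}: if $\cA\cup\hat\cG$ has no solution, derive
$\unsat$.
\item \rn{Guess Empty Set}: for a leaf $t$, derive
$t\approx\emptyset\parallel t\not\approx\emptyset$.
\end{itemize}

\subsection{Cardinality and membership interaction}

Let $m(t)$ be the number of $\sim$-classes of variables $x$ with
$x\mem t\in\cS^*$. The bound $c_t\ge n$ is \emph{recorded} if $\cA$ contains
$c_t\ge k$ for some numeral $k\ge n$.
\begin{itemize}
\item \rn{Members Arrangement}: if $t$ is a leaf, $c_t\ge m(t)$ is not recorded,
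and $x\mem t$ and $y\mem t$ are in $\cS^*$, derive
$x\approx y\parallel x\not\approx y$.
\item \rn{Guess Lower Bound}: if $t$ is a leaf and $c_t\ge m(t)$ is not recorded,
derive $c_t\ge m(t)\parallel c_t<m(t)$.
\item \rn{Propagate Minsize}: if $x_1\mem s,\dots,x_n\mem s\in\cS^*$,
$x_i\not\approx x_j\in\cM^*$ for all $i<j$, and $c_s\ge n$ is not recorded, derive
$c_s\ge n$.
\end{itemize}
In the last rule we read $x_1,\dots,x_n$ as a nonempty list of distinct
variables.

\section{Calculus Correctness}\label{sec:correct}

A \emph{derivation} of $\cC$ is a sequence of trees of states. It starts with the
initial state alone, and each step applies a rule to the last state of a branch,
attaching the conclusions as its successors. A \emph{refutation} is a finite
derivation in whose last tree every branch ends in $\unsat$. A state other than
$\unsat$ is \emph{saturated} if no rule applies to it, except possibly
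\rn{Guess Lower Bound}. A strategy is \emph{fair} if it never postpones an
applicable rule forever, again with the possible exception of
\rn{Guess Lower Bound}.

\begin{thm}\label{thm:main}
Let $\cC$ satisfy Restriction~\ref{restr}. In the calculus with the repaired
$\add$:
\begin{enumerate}
\item every derivation of $\cC$ is finite;
\item if $\cC$ is unsatisfiable, every derivation of $\cC$ becomes a refutation
when continued under any fair strategy;
\item if $\cC$ has a refutation, it is unsatisfiable.
\end{enumerate}
\end{thm}

The three parts are Propositions~\ref{prop:term}, \ref{prop:complete}
and~\ref{prop:sound}. All states considered below occur in a derivation of $\cC$.

\begin{rem}
The following syntactic facts can be read off the rules, for either version of
$\add$.
\begin{itemize}
\item[(F1)] Constraints and vertices are never removed, a vertex with children
never becomes a leaf, and no edge enters a variable.
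\item[(F2)] The operands of a compound vertex are vertices with children.
\item[(F3)] A set equality not in $\cC$ has the form $t\approx\emptyset$, where
$t$ was a leaf when the equality was added. So $\add$ is called only on
$\emptyset$ and on terms of $\cC$, at most once each on a branch.
\item[(F4)] A relevant term is a vertex, a term of $\cC$ or $\emptyset$, and its
variables occur in $\cC$.
\end{itemize}
By (F2) and (F3), the vertices inserted by a merge are new, and they are live
leaves. For every old vertex $v$, a merge therefore changes $\Leaves(v)$ and
$\cL(v)$ by replacing each member that lies in $L_1\cup L_2$ with its children.
In particular, a merge on $s\approx t$ makes $\cL(s)=\cL(t)$.
\end{rem}

\subsection{Termination}

\begin{prop}[Termination]\label{prop:term}
With either version of $\add$, every derivation is finite.
\end{prop}

\begin{proof}
Otherwise K\"onig's lemma gives an infinite branch. By (F3), some tail of it has
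no \rn{Introduce} step. On this tail, a step can change the sets $\cL(v)$ of the
existing vertices only by deleting certain leaves from all of them, or by
replacing certain leaves with their children in all of them. So for vertices $s$
and $t$, each of the conditions $\cL(s)=\cL(t)$ and $\cL(t)=\emptyset$ persists
once it holds. Each of the finitely many equalities present at the start of the
tail therefore causes at most one merge. An equality $t\approx\emptyset$ added
later causes none, because adding it makes $\cL(t)=\emptyset$. Hence the graph is
eventually constant.

By (F4), the branch has finitely many set terms, and so finitely many set
disequalities. \rn{Set Disequality} is used at most once on each, so there are
finitely many element variables. Their number bounds $n$ in every derived
constraint $c_s\ge n$ or $c_s<n$. Thus only finitely many constraints can be
derived. But once the graph is constant, every step adds a new one, a
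contradiction.
\end{proof}

\subsection{Completeness}

Given a saturated state, put $E(s)=\{x^J\mid x\mem s\in\cS^*\}$, where the
interpretation $J$ is chosen so that
\[
x^J=y^J\iff x\sim y,\qquad\text{and}\qquad
S^J=E(S)\ \text{ for every set variable }S.
\]
When we cite a rule in a saturated state, we mean that it does not apply.

\begin{lem}\label{lem:member}
In a saturated state, $s^J=E(s)$ for every relevant $s$. Moreover, $J$ satisfies
$\cM$ and every constraint of $\cS$ that does not mention $\card$.
\end{lem}

\begin{proof}
Since $\cS^*$ is closed under $\sim$, we have $x^J\in E(s)$ exactly when
$x\mem s\in\cS^*$. By \rn{Set Unsat}, $x\nmem s\in\cS^*$ then implies
$x^J\notin E(s)$. For relevant terms, the two inclusions in each identity below
are given by the rules beside it.
\begin{center}
\begin{tabular}{lll}
 & $\subseteq$ & $\supseteq$\\ \hline
$E(\emptyset)=\emptyset$ & \rn{Empty Unsat} & trivial\\
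$E(\{y\})=\{y^J\}$ & \rn{Single Member} & \rn{Singleton}\\
$E(s\sqcup t)=E(s)\cup E(t)$ & \rn{Union Split} & \rn{Union Up II}\\
$E(s\sqcap t)=E(s)\cap E(t)$ & \rn{Inter Down I} & \rn{Inter Up I}\\
$E(s\setminus t)=E(s)\setminus E(t)$ & \rn{Diff Down 1} &
  \rn{Diff Split}, \rn{Diff Up 1}
\end{tabular}
\end{center}
Operands of relevant terms are relevant by (F2), so $s^J=E(s)$ follows by
induction on $s$. Hence the $\mem$- and $\nmem$-literals of $\cS$ hold in $J$.
Its set equalities hold by the definition of $\cS^*$, its disequalities by
\rn{Set Disequality}, and $\cM$ by \rn{Eq Unsat}.
\end{proof}

The next lemma is the invariant of the graph. It does not assume saturation.

\begin{lem}\label{lem:partition}
Let $I$ satisfy the set equalities of a state. Then:
\begin{enumerate}
\item[(a)] $\cL(v)$ partitions $v$ in $I$, for every vertex $v$;
\item[(b)] for every equality $s\approx t\in\cS$ between vertices,
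$\bigcup_{l\in L_1}l^I=\bigcup_{l\in L_2}l^I$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (b) follows from (a) by removing the common blocks from $s^I=t^I$. Leaves
that are not live are empty in $I$, so (a) is equivalent to the claim that
$\Leaves(v)$ partitions $v$. We prove this by induction along the branch, noting
that $I$ satisfies the set equalities of all earlier states. Only steps that
change the graph matter, and a new leaf partitions itself.

Consider $\add(r)$ for a compound $r$ with operands $T$ and $U$. No edge enters a
variable, so the old vertices other than $T$ and $U$ keep their leaves. In
particular, the claim holds for the three regions, whether old or new. It follows
for $T$, for $U$, and for $r$ when $r$ is a union, because each of them is
partitioned by its children, which are regions.

In a merge, (a) and (b) for the previous state show that each $l_1\in L_1$ is
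partitioned by its new children $\{l_1\sqcap l_2\mid l_2\in L_2\}$, and
symmetrically for each $l_2\in L_2$. So the step only refines the partitions
$\Leaves(v)$.
\end{proof}

Recall that $\cL(s)=\emptyset$ when $s$ is not a vertex.

\begin{lem}\label{lem:boolean}
In a saturated state:
\begin{enumerate}
\item[(a)] $\cL(S)=\cL(t)$ for every set equality $S\approx t\in\cC$;
\item[(b)] if a term $r$ of $\cC$ is $T\sqcup U$, $T\sqcap U$ or $T\setminus U$,
then $\cL(r)$ is $\cL(T)\cup\cL(U)$, $\cL(T)\cap\cL(U)$ or
$\cL(T)\setminus\cL(U)$, respectively.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \rn{Introduce Eq Right} and \rn{Left}, both sides are vertices or neither
is. If both are, the two \rn{Merge Equality} rules give $L_1=L_2=\emptyset$,
since $\emptyset$ is a vertex by \rn{Introduce Empty Set}.

(b) If $r$ is not a vertex, then both sides of the identity are empty, by
\rn{Introduce Union}, \rn{Inter} or \rn{Diff}. So let $r$ be a vertex. By
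Restriction~\ref{restr}, no call of $\add$ other than $\add(r)$ can create $r$ or
alter the children of $T$ or $U$.

If a merge created $r$, then $r=T\sqcap U$. As no edge enters a variable, that
merge had $L_1=\{T\}$ and $L_2=\{U\}$. So $r$ is the only child of $T$ and of
$U$, and $\cL(r)=\cL(T)=\cL(U)$.

Otherwise $\add(r)$ created it. Put $X=\cL(T\setminus U)$, $Y=\cL(T\sqcap U)$ and
$Z=\cL(U\setminus T)$. Then $\cL(T)=X\cup Y$ and $\cL(U)=Y\cup Z$, and
$\cL(r)=X\cup Y\cup Z$ if $r$ is a union. It remains to see that $X,Y,Z$ are
pairwise disjoint. For a live leaf $t$, \rn{Guess Empty Set} gives
$t\not\approx\emptyset\in\cS$, so $t^J\ne\emptyset$ by Lemma~\ref{lem:member}.
By Lemma~\ref{lem:partition} applied to $J$, the set $t^J$ is contained in the
value of every vertex above $t$. The three regions have pairwise disjoint values,
so $t$ lies below at most one of them.
\end{proof}

\begin{prop}\label{prop:model}
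If a derivation of $\cC$ contains a saturated state, then $\cC$ is satisfiable.
\end{prop}

\begin{proof}
By \rn{Arithmetic Contradiction}, $\cA\cup\hat\cG$ has a solution $\alpha$. We
first show that $\alpha(c_t)\ge|t^J|$ for every leaf $t$. Let $n=|t^J|$, which is
$m(t)$ by Lemma~\ref{lem:member}. If the inequality failed, then $n\ge1$ and
$c_t\ge n$ would not be recorded. By \rn{Members Arrangement}, representatives of
the $n$ classes would be pairwise disequal in $\cM^*$, and so
\rn{Propagate Minsize} would apply.

Let $D$ be the finite set of values in $J$ of the element variables of the state.
For the leaves $t$, choose pairwise disjoint sets $B_t$ of elements outside $D$,
with $|B_t|=\alpha(c_t)-|t^J|$. Put $B(s)=\bigcup_{t\in\cL(s)}B_t$.
Lemma~\ref{lem:partition}, applied to $J$, and the constraints $\hat\cG$ give
\begin{equation}\label{eq:count}
|v^J|+|B(v)|=\sum_{t\in\cL(v)}\bigl(|t^J|+|B_t|\bigr)
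=\sum_{t\in\cL(v)}\alpha(c_t)=\alpha(c_v)
\quad\text{for every vertex }v.
\end{equation}

Let $I$ agree with $J$ on element variables and with $\alpha$ on cardinality
variables, and let $S^I=S^J\cup B(S)$. Then
\begin{equation}\label{eq:value}
s^I=s^J\cup B(s)\quad\text{for every set term $s$ of $\cC$.}
\end{equation}
Indeed, if $s$ is $\emptyset$ or a singleton, it is a vertex by the
\rn{Introduce} rules, and $\hat\cG$ gives $\alpha(c_s)=|s^J|$. So
$B(s)=\emptyset$ by~\eqref{eq:count}. If $s$ is compound, evaluate it separately
inside $D$ and inside each $B_t$. The part inside $D$ is $s^J$, and the other
parts make up $B(s)$ by Lemma~\ref{lem:boolean}(b).

Now $I$ satisfies $\cC$. It inherits $\cM$ from $J$ and $\cA$ from $\alpha$. The
set equalities of $\cC$ hold in $J$, hence in $I$ by~\eqref{eq:value} and
Lemma~\ref{lem:boolean}(a). Set disequalities and $\mem$- and $\nmem$-literals
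carry over from $J$ because $S^I\cap D=S^J$. Finally, $c_S\approx\card(S)$ holds
by~\eqref{eq:count}, since $S$ is a vertex by \rn{Introduce Card}.
\end{proof}

\begin{prop}[Completeness]\label{prop:complete}
If $\cC$ is unsatisfiable, every fair continuation of a derivation of $\cC$ is a
refutation.
\end{prop}

\begin{proof}
The continuation is finite by Proposition~\ref{prop:term}. By fairness, each
branch of its last tree ends in $\unsat$ or in a saturated state.
Proposition~\ref{prop:model} excludes the latter.
\end{proof}

\subsection{Soundness}

\begin{prop}[Soundness]\label{prop:sound}
A satisfiable input has no refutation.
\end{prop}

\begin{proof}
Let $I$ satisfy $\cC$. As the names $c_s$ are reserved, we may assume that
$c_s^I=|s^I|$ for all set terms $s$ over the variables of $\cC$. By (F4), these
include all terms that ever become relevant. It suffices to show that when a rule
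is applied to a state whose constraints hold in $I$, some conclusion is again
such a state, after a value is chosen for the fresh variable if there is one.

For the rules of Figure~\ref{fig:rules}, this is the meaning of the set
operators. In \rn{Set Disequality} we choose $y^I$ in the symmetric difference of
$s^I$ and $t^I$. The two \rn{Guess} rules and \rn{Members Arrangement} branch on
a formula and its negation. \rn{Propagate Minsize} is valid because
$c_s^I=|s^I|$. Merges and \rn{Introduce} steps add no constraint. In
\rn{Merge Equality I}, one of $L_1,L_2$ is empty, so all members of the other are
empty in $I$ by Lemma~\ref{lem:partition}(b). Finally, $I$ satisfies $\hat\cG$ by
Lemma~\ref{lem:partition}(a), so \rn{Arithmetic Contradiction} does not apply.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Evaluation of the Published Calculus}

This section is not needed for Theorem~\ref{thm:main}. It shows what holds
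without the repair, and what does not.

\subsection{Derivation strategy}

Call a derivation with the published $\add$ \emph{regular} if no set variable
acquires outgoing edges in two different steps of a branch. This is the invariant
asserted in~\cite[Section~3.2]{BBRT18}. It can fail because a merge may give
children to a variable before its compound term is introduced.\footnote{A
commented-out note in the arXiv source of~\cite{BBRT18} points to this
interaction. The published text does not pursue it.}

\begin{cor}\label{cor:published}
Let $\cC$ satisfy Restriction~\ref{restr}, and use the published $\add$. Every
derivation of $\cC$ is finite. If $\cC$ has a regular refutation, it is
unsatisfiable. If $\cC$ is unsatisfiable, every fair regular derivation of it is
a refutation. A derivation is regular whenever it merges only in states to which
no \rn{Introduce} rule applies.
\end{cor}

\begin{proof}
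Finiteness is Proposition~\ref{prop:term}. The two versions of $\add$ agree on a
regular derivation, and applicability of a rule does not depend on the version.
So Theorem~\ref{thm:main} gives the next two claims.

For the last claim, fix a branch. Before its first merge, a variable acquires
edges at most once, by Restriction~\ref{restr} and (F3). Merges give edges only
to leaves. It thus suffices to show that once no \rn{Introduce} rule applies, none
applies again. From that point $\emptyset$ is a vertex, so new set equalities
join two vertices. A new vertex $l_1\sqcap l_2$ is not a term of $\cC$, since
otherwise \rn{Introduce Inter} would have applied. So neither enables an
\rn{Introduce} rule.
\end{proof}

\subsection{Counterexamples}\label{sec:counter}

\begin{exa}[The published $\add$ is unsound]\label{ex:unsound}
The input
\[
T\approx T',\quad S\approx T\sqcup U,\quad x\mem T,\quad c_T\approx\card(T)
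\]
is satisfiable. Introduce $T$ and $T'$ and merge them, creating the leaf
$o=T\sqcap T'$. Then introduce $T\sqcup U$ and $\emptyset$. Now $\cL(T')=\{o\}$
and $\cL(T)=\{o,\,T\setminus U,\,T\sqcap U\}$, so \rn{Merge Equality I} adds
$T\setminus U\approx\emptyset$ and $T\sqcap U\approx\emptyset$. Apply
\rn{Diff Split} to get $x\mem U\parallel x\nmem U$. The first branch derives
$x\mem T\sqcap U$ and the second $x\mem T\setminus U$. \rn{Empty Unsat} closes
both.
\end{exa}

\begin{exa}[The published $\add$ is incomplete]
The input
\[
T\approx T',\quad S\approx T\sqcup U,\quad S'\approx T'\sqcup U',\quad
c_T\approx\card(T),\quad c_S\approx\card(S),\quad c_S<c_T
\]
is unsatisfiable. Create $o$ as in Example~\ref{ex:unsound}, exhaust the
\rn{Introduce} rules, and merge on the three set equalities in the order listed.
By the argument of Proposition~\ref{prop:term}, the graph never changes again.
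Let $K$ interpret every element variable as the same element $e$, and every set
variable as $\{e\}$. The leaves that are nonempty in $K$ are $o$ and
\[
p=S'\sqcap\bigl(S\sqcap((T\sqcap U)\sqcap(T'\sqcap U'))\bigr).
\]
Put $\alpha(c_v)=|\Leaves(v)\cap\{o,p\}|$. Then $\alpha(c_S)=1<2=\alpha(c_T)$,
and $\alpha(c_v)\ge1$ for every vertex $v$ that is nonempty in $K$.

However the derivation continues, we can follow a branch on which $K$ and
$\alpha$ satisfy all constraints not mentioning $\card$. Indeed,
\rn{Merge Equality I} can add only $\emptyset\approx\emptyset$, and
\rn{Propagate Minsize} only bounds $c_v\ge1$ with $v^K\neq\emptyset$. The leaves
$o$ and $p$ stay live, so $\alpha$ satisfies $\hat\cG$. The other rules are
treated as in Proposition~\ref{prop:sound}. This branch never closes.
\end{exa}

\begin{exa}[\rn{Guess Empty Set} is needed]
This rule is called optional in~\cite[Section~3.2]{BBRT18}, although the
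completeness proof there assumes saturation under it, as ours does. It cannot be
dropped, with either version of $\add$. Take the unsatisfiable input
\[
T\approx U,\quad S\approx T\setminus U,\quad c_S\approx\card(S),\quad c_S\ge1 .
\]
Exhaust the \rn{Introduce} rules and merge on the two set equalities in the order
listed. This creates the leaf $q=S\sqcap((T\setminus U)\sqcap(U\setminus T))$.
Assigning cardinality $1$ to $q$ and the vertices above it, and $0$ to the others,
solves $\cA\cup\hat\cG$. Only the two \rn{Guess} rules apply. Note that
$\cL(T\setminus U)=\{q\}$ while $\cL(T)=\cL(U)$. So merges do not preserve the
identities of Lemma~\ref{lem:boolean}(b), contrary to the induction given for
them in~\cite[Proposition~4.6]{BBRT18}.
\end{exa}

\section{Conclusion}

Once $\add$ replaces the outgoing edges of its operands, the calculus of Bansal
et al.\ is terminating and sound on flat inputs under every strategy, and
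complete under every fair one. The proof needs a single semantic invariant, which
serves for both soundness and completeness. Without the repair, termination still
holds, and the other two properties hold for regular derivations but not in
general. Giving the \rn{Introduce} rules priority over merges ensures regularity.
These results concern the calculus only. We have not examined its
implementations.

\end{document}
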